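# Virtual Visits: Minimax Online Task Inference for Forward-Backward Models without Linear Rewards, Resets, or Optimistic Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In online task inference, an agent equipped with a pretrained behavior foundation model (BFM) must learn an unknown reward while acting. Existing guarantees treat this as a linear bandit. They require a linear reward and episodic resets, and their regret grows at least linearly in the embedding dimension $d$. We show that forward-backward (FB) models allow much more. Suppose the rank-$d$ factorization of the successor measure is exact, and let $H$ be the effective horizon. We propose Virtual-Visit Optimism for BFMs (VVO-BFM). For every bounded state reward, it incurs regret $\widetilde{\mathcal O}(\sqrt{dT}+dH)$ along a single trajectory of $T$ steps. It needs no mixing assumption, and its regret depends only logarithmically on the number of actions. With resets, a variant attains the same rate for arbitrary action spaces. Neither algorithm searches over task embeddings. We prove a matching lower bound up to logarithmic factors, and show that existing least-squares methods can incur linear regret with an exact FB model.

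## 1 Introduction

Zero-shot reinforcement learning pretrains policies $\pi_z$ indexed by task embeddings $z\in\mathbb R^d$, so that solving a new task amounts to finding its embedding. Rupf et al. (2026) introduced *online task inference*, where the embedding is found from rewards observed during deployment. Their method, OpTI-BFM, regresses rewards on state features and maximizes an upper confidence bound over embeddings. Its episodic variant has regret $\widetilde{\mathcal O}(d\sqrt n)$ over $n$ episodes. ESOR-BFM (Anonymous, 2027), the starting point of this paper, performs the search only occasionally and otherwise samples from an ensemble. Its episodic variant has regret $\widetilde{\mathcal O}(d^{3/2}\sqrt n)$.

Both analyses assume a linear reward, and both papers experiment with FB models (Touati & Ollivier, 2021). However, FB is built on a different premise: successor measures have rank $d$. When this holds, the model contains an optimal policy for *every* bounded state reward. This leads us to ask: *What does online task inference cost under the premise of the FB model itself, and does it need linear rewards, resets, or optimistic search?*

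We determine this cost up to logarithmic factors. Our approach uses a fact that the linear bandit reduction discards: the vectors predicted by an FB model describe nonnegative densities. Once the accumulated density of past transitions dominates $m$ times the transition density of a state-action pair, the data contain $m$ *virtual visits* to that pair, even if it was never tried. Our contributions are as follows.

- We prove regret $\widetilde{\mathcal O}(\sqrt{dT}+dH)$ on one trajectory, for any state space, any finite action set, and any bounded state reward. The leading term is that of a $d$-armed bandit and is free of the horizon.
- We obtain the same rate for arbitrary action spaces when episodes restart from an unknown distribution.
- We prove an $\Omega(\sqrt{dT}+dH)$ lower bound for both protocols.
- We give a three-state exact FB model on which OpTI-BFM, its Thompson sampling variant, and ESOR-BFM incur linear regret.

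## 2 Related Work

**Task Inference for Behavior Foundation Models.** The closest works are Rupf et al. (2026) and Anonymous (2027). Bagot et al. (2026) study a single trajectory with linear rewards and leave a sublinear regret bound open. Tu et al. (2026) propose an offline alternative to least squares. Zheng et al. (2026) examine the rank requirements of FB models.

**Linear Bandits and Mediator Feedback.** Confidence ellipsoids give regret $\widetilde{\mathcal O}(d\sqrt T)$ (Abbasi-Yadkori et al., 2011), which is optimal for general action sets (Dani et al., 2008). The $\widetilde{\mathcal O}(\sqrt{dT})$ rate for finitely many actions (Chu et al., 2011) needs contexts that do not react to the agent. This fails along a trajectory, and adaptive designs are a real obstacle for regression (Lattimore, 2023). For large adaptive sets of $A$ actions, Jin (2026) obtains $\widetilde{\mathcal O}(\sqrt{dT}\min\{\sqrt d,(d\log A)^{1/4}\})$.

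Observing an outcome drawn from a known distribution is called mediator feedback (Papini et al., 2019; Eldowa et al., 2024). Z. Liu et al. (2024) bound its regret through the dimension of the span of these distributions, by a reduction to linear bandits. These results concern repeated one-shot decisions. Our restriction to state rewards matters: with arbitrary state-action rewards, regret in low-rank MDPs must grow with the number of states (H. Liu et al., 2024).

**Techniques.** Several ingredients have earlier origins.

- Virtual visits are a cumulative, fractional form of replay by rejection sampling (Dudík et al., 2012).
- Our bonus generalizes the inverse count of Kolter & Ng (2009). It is the negative gradient of the characteristic-function barrier of a cone (Güler, 1996).
- Geometric refresh times follow Xu et al. (2024), and the use of a dominating measure follows Xie et al. (2023).
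- The episodic proof uses the change of density of Lewis (1978), in the spirit of Talagrand (1990), and an epoch recursion similar to that of Agarwal et al. (2014).

## 3 Preliminaries

**Markov decision process.** Consider a reward-free MDP with standard Borel state and action spaces $\mathcal S,\mathcal A$, transition kernel $P$, and discount $\gamma\in[0,1)$. Let $H:=1/(1-\gamma)$. The successor measure of a policy $\pi$ is
$$M^\pi(s,a,X):=\sum_{t\ge0}\gamma^t\,\mathbb P(s_{t+1}\in X\mid s_0=s,a_0=a,\pi).$$
For a reward $r:\mathcal S\to[0,1]$, let $Q^\pi(s,a):=\int r\,dM^\pi(s,a,\cdot)$. Define $V^\pi,Q^\star,V^\star$ as usual.

**Forward-Backward Models.** An exact FB model consists of a state distribution $\rho$, an integrable map $B:\mathcal S\to\mathbb R^d$, a map $F$, and policies $(\pi_z)_{z\in\mathbb R^d}$ such that
$$M^{\pi_z}(s,a,ds')=F(s,a,z)^\top B(s')\rho(ds'),\qquad \pi_z(\cdot\mid s)\text{ is concentrated on }\arg\max_aF(s,a,z)^\top z.\tag{1}$$
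Write $\psi(s,z):=\mathbb E_{a\sim\pi_z(\cdot\mid s)}F(s,a,z)$. The embedding of a bounded function $g$ is $z[g]:=\mathbb E_\rho[Bg]$, and $z_r:=z[r]$. Lemma 1 extracts from $F$ a one-step model $G$ with $P(ds'\mid s,a)=G(s,a)^\top B(s')\rho(ds')$.

**Densities.** Let $p=\varpi\rho$ be the Lewis probability measure of $B$ (Lemma 7). For $x\in\mathbb R^d$, let $f_x:=x^\top B/\varpi$, with $f_x=0$ where $B=0$. Then $x^\top z[g]=\int f_xg\,dp$, and
$$\|f_x\|_\infty^2\le d\int f_x^2\,dp,\qquad \|f_x\|_\infty\le d\int|f_x|\,dp.\tag{2}$$
In particular, $P(\cdot\mid s,a)\le d\,p$. Let $\mathcal K:=\{x:f_x\ge0\ p\text{-a.e.}\}$, and let $\mathcal K^*$ be its dual cone.

**Task Inference.** At step $t\ge1$, the agent takes action $a_t$ in state $s_t$. It observes $s_t'\sim P(\cdot\mid s_t,a_t)$ and a label $y_t\in[0,1]$ with conditional mean $r(s'_t)$. We consider two protocols.

In the *single-trajectory* protocol, $s_{t+1}=s_t'$, and
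$$R_T:=\mathbb E\sum_{t=1}^T\big(V^\star(s_t)-Q^\star(s_t,a_t)\big).$$

In the *episodic* protocol, each step ends the episode with probability $1-\gamma$. Every episode starts from an independent draw of an unknown distribution $d_0$. The regret $R_n^{\rm ep}$ is the same sum over the first $n$ episodes, and we write $T=nH$. By the performance difference identity, $R_n^{\rm ep}$ is the expected total reward lost relative to an optimal policy.

## 4 Virtual-Visit Optimism

### 4.1 Algorithm

Let $f_t:=f_{G(s_t,a_t)}$ be the density of $s'_t$, and call $C_t:=\sum_{i<t}f_i$ the *realized count*. For a *quota* $\Lambda:\mathcal S\to[0,\infty)$, define
$$\alpha_t^\Lambda:=\min\{1,(\Lambda-C_t)_+/f_t\},\tag{3}$$
with $\alpha^\Lambda_t=0$ where $f_t=0$. These weights accept data at each state until its quota is filled. The quota $mf_{G(s,a)}$ corresponds to $m$ virtual visits to $(s,a)$.

For $x$ in the interior of $\mathcal K$, define the *centroid bonus*
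$$b(x):=d\cdot\operatorname{centroid}\{z\in\mathcal K^*:x^\top z=1\}.\tag{4}$$
Let $\bar x$ be the centroid of $\{x\in\mathcal K:\int f_x\,dp=1\}$.

---

**Algorithm 1** VVO-BFM

**Require:** FB model, finite $\mathcal A$, parameters $\epsilon,\lambda,\kappa>0$.

For refreshes $k=1,2,\dots$, at steps $1=t_1<t_2<\cdots$:

1. Set $x_k\leftarrow\bar x+\sum_{i<k}\psi_i$ and $b_k\leftarrow b(x_k)$. Set the *expected count* $N_k\leftarrow\sum_{i<k}f_{\psi_i}$.
2. For each $(s,a)$, let $m=m_k(s,a):=\lfloor1/(4G(s,a)^\top b_k)\rfloor$ and $\Lambda=mf_{G(s,a)}$. Define
$$\hat r_k(s,a):=\min\Big\{1,\frac1m\sum_{t<t_k-1}\alpha_t^\Lambda(s'_t)\,y_t\Big\},$$
with $\hat r_k(s,a):=0$ if $m=0$.
3. Set $u_k\leftarrow\lambda b_k+z\big[\epsilon+\mathbb 1\{N_k<\kappa\}\big]$.
4. Let $\hat z_k$ minimize the convex function
$$\mathcal E_k(z):=\int\sum_{a}\Big(|G(s,a)^\top z-\hat r_k(s,a)|-G(s,a)^\top u_k\Big)_+\,p(ds).$$
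5. Set $z_k\leftarrow\hat z_k+2u_k$ and $\psi_k\leftarrow\psi(s_{t_k},z_k)$.
6. Follow $\pi_{z_k}$. After each step, refresh independently with probability $1-\gamma$.

---

**Discussion of Virtual Visits.** In a tabular model, $b(x)$ is the vector of inverse counts. In general, $1/(G(s,a)^\top b_k)$ acts as a visit count for $(s,a)$. Its reciprocal is linear in $G$, so one embedding can be optimistic for all policies at once. This is why no search is needed.

For fixed $(s,a)$ and $m$, the weights (3) are predictable. The estimation noise is therefore a scalar martingale of order $m^{-1/2}$, however adaptively the data were collected. It carries no factor $\sqrt d$. Since every transition is dominated by $d\,p$, accuracy at most states under $p$ suffices. Step 2 omits the latest label so that $z_k$ is determined before $s_{t_k}$ is drawn.

### 4.2 Main Results

**Theorem 1 (Minimax Regret, Informal).** *For exact FB models of dimension $d$, arbitrary state rewards in $[0,1]$, and $T\ge dH$, the minimax regret of online task inference is*
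$$\widetilde\Theta\big(\sqrt{dT}+dH\big).$$
*On a single trajectory, VVO-BFM attains this rate up to logarithms of $T$ and $|\mathcal A|$. With resets, an episodic variant attains it up to logarithms of $n$, for any action space.*

**Discussion of Theorem 1.** Our assumptions are stronger than those of Anonymous (2027) on the dynamics, and they drop linearity of the reward. For linear rewards and an exact FB model, the dependence on $d$ improves on the ESOR-BFM guarantee by a factor $d$, and on the OpTI-BFM guarantee by a factor $\sqrt d$. For general action spaces, some assumption on the dynamics is necessary for this gain, because linear rewards with perfect successor features include all linear bandits.

The existing algorithms cannot be given our guarantee by a better analysis. Let $\phi:=\mathbb E_\rho[BB^\top]^{-1}B$. Let $\hat z_t^{\rm LS}$ and $V_t$ be the estimate and Gram matrix of ridge regression of past labels on $\phi$.

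**Proposition 1 (Failure of Least Squares).** *There is an exact FB model with three states, two actions and $d=2$, and a noiseless reward, with the following property. If an agent follows $\pi_{z_t}$ and $\|z_t-\hat z^{\rm LS}_t\|_{V_t}/\sqrt t\to0$ in probability, then $R_T/T\to1/36$.*

OpTI-BFM, its Thompson sampling variant, and ESOR-BFM all act optimally for a parameter within polylogarithmic $V_t$-distance of $\hat z_t^{\rm LS}$. The proposition therefore applies to each of them.

### 4.3 Computation and Limitations

A refresh of Algorithm 1 requires a centroid and a convex fit in $\mathbb R^d$. The episodic variant has closed-form updates once $\varpi$ is known. We assume that these computations, including integrals over the unlabeled distribution $\rho$, are exact. We do not analyze approximate FB models. We also do not know whether the $\log|\mathcal A|$ factor can be removed without resets.

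## 5 Conclusion

With an exact FB model, online task inference has the regret of a $d$-armed bandit plus $d$ effective horizons, up to logarithms. This holds for every bounded state reward, without resets, and without optimistic search. The gain comes from treating the model's predictions as densities, which turns past transitions into virtual visits.

## References

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014.

Anonymous. Ensemble sampling with optimistic refreshes for behavior foundation models. Submitted to ICLR, 2027.

P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

L. Bagot, M. Lefort, L. Matignon. Exploration and online transfer with behavioral foundation models. arXiv:2606.29980, 2026.

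T. Bonnesen, W. Fenchel. *Theorie der konvexen Körper*. Springer, 1934.

W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.

V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.

M. Dudík, D. Erhan, J. Langford, L. Li. Sample-efficient nonstationary policy evaluation for contextual bandits. UAI, 2012.

K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.

D. Freedman. On tail probabilities for martingales. Ann. Probab., 1975.

O. Güler. Barrier functions in interior point methods. Math. Oper. Res., 1996.

T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

J. Z. Kolter, A. Ng. Near-Bayesian exploration in polynomial time. ICML, 2009.

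T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.

D. R. Lewis. Finite dimensional subspaces of $L_p$. Studia Math., 1978.

H. Liu, Z. Mhammedi, C.-Y. Wei, J. Zimmert. Beating adversarial low-rank MDPs with unknown transition and bandit feedback. arXiv:2411.06739, 2024.

Z. Liu, I. Attias, D. M. Roy. Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. arXiv:2407.00950, 2024.

L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms, 2007.

M. Papini, A. M. Metelli, L. Lupo, M. Restelli. Optimistic policy optimization via multiple importance sampling. ICML, 2019.

T. Rupf, M. Bagatella, M. Vlastelica, A. Krause. Optimistic task inference for behavior foundation models. ICLR, 2026.

M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. Proc. AMS, 1990.

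A. Touati, Y. Ollivier. Learning one representation to optimize all rewards. NeurIPS, 2021.

K.-H. Tu, C.-S. Chiang, H.-W. Chen, P.-C. Hsieh, T.-W. Ke. Task inference beyond least squares in behavioral foundation models. arXiv:2610.05350, 2026.

T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.

W. Xu, S. Dong, B. Van Roy. Posterior sampling for continuing environments. RLC, 2024.

C. Zheng, R. K. Jayanth, B. Eysenbach. Can we really learn one representation to optimize all rewards? arXiv:2602.11399, 2026.

## A Regret Guarantees for VVO-BFM

### A.1 Formal Statement of Theorem 1

**Episodic Update Rule.** With resets, one quota per epoch serves all state-action pairs.

---

**Algorithm 2** Episodic variant of VVO-BFM

**Require:** FB model, parameters $\kappa_j>0$. Set $\hat z_0\leftarrow0$.

For epochs $j=1,2,\dots$, of $n_j=2^{j-1}$ episodes each:

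1. Reset the counts $N$ and $C$ to zero.
2. In each episode $k$, starting at step $t_k$, set
$$w_k\leftarrow\frac{\kappa_j}{\kappa_j+N},\qquad z_k\leftarrow\hat z_{j-1}+12\,z[w_k].$$
Follow $\pi_{z_k}$. Set $\psi_k\leftarrow\psi(s_{t_k},z_k)$ and $N\leftarrow N+f_{\psi_k}$.
3. At the end of the epoch, set $\Lambda\leftarrow\frac14N\,\mathbb 1\{N\ge\kappa_j\}$ and
$$\hat z_j\leftarrow\sum_{t\text{ in epoch }j:\ \Lambda(s_t')>0}\frac{\alpha_t^\Lambda(s_t')\,y_t}{\Lambda(s_t')\,\varpi(s_t')}\,B(s_t').$$

---

**Assumption 1.**

- **(A1) Exact FB model.** Equation (1) holds with measurable $F$, $B$ and $\pi$, and the agent knows the model.
- **(A2) Bounded rewards.** The reward $r:\mathcal S\to[0,1]$ is measurable. Given the past and $s_t'$, the label $y_t\in[0,1]$ has mean $r(s_t')$.
- **(A3) No redundant coordinates.** The coordinates of $B$ are linearly independent in $L_1(\rho)$, and the values of $F$ span $\mathbb R^d$.

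Condition (A3) loses no generality, since restricting to a subspace only lowers $d$. It makes $\mathcal K$ and $\mathcal K^*$ *proper* cones: closed, convex, pointed, and with nonempty interior. Since $\mathcal K$ is separable, $B(s)\in\mathcal K^*\setminus\{0\}$ outside one $p$-null set. Next states avoid this set almost surely, and we ignore it when evaluating densities.

**Theorem 2 (Formal statement of Theorem 1).** *Suppose Assumption 1 holds.*

*(a) Let $\mathcal A$ be finite. Set $\iota=\log(24|\mathcal A|T^4)$, $\ell=\log(1+T^2)$, $\epsilon=\sqrt{d\ell\iota/T}$, $\lambda=20\iota/\epsilon$ and $\kappa=8dH\iota$. From any initial state, Algorithm 1 satisfies*
$$R_T\le404\sqrt{dT\ell\iota}+43\,dH\iota.$$

*(b) Let $\mathcal A$ be arbitrary. Set $\iota=\log(8n)$ and $\kappa_j=8dH\iota+\sqrt{dHn_j}$. For any $d_0$, Algorithm 2 satisfies*
$$R^{\rm ep}_n\le840\,\iota\sqrt{dnH}+800\,dH\iota^3.$$

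*(c) There is a universal $c>0$ such that the following holds for $d\ge3$ and $T\ge dH$. In either protocol, every agent has regret at least $c(\sqrt{dT}+dH)$ on some instance with dimension at most $d$ and at most $d$ actions.*

### A.2 Proof of Main Theorem

We state the ingredients first and prove them in Appendix A.3. Part (c) is proved in Appendix B. A *segment* is the period between two refreshes in Algorithm 1, or an episode in Algorithm 2.

#### A.2.1 The one-step model

**Lemma 1.** *Let $\Gamma:=\mathbb E_{s\sim\rho}[\psi(s,0)B(s)^\top]$. Then $I+\gamma\Gamma$ is invertible, and $G(s,a):=(I+\gamma\Gamma)^{-1}F(s,a,0)$ satisfies $P(\cdot\mid s,a)=f_{G(s,a)}\,p$. For all $s,z,z'$,*
$$\psi(s,z)=\mathbb E^{\pi_z}\Big[\sum_{t\ge0}\gamma^tG(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad\psi(s,z)^\top z\ge\psi(s,z')^\top z.$$
*Moreover, $V^{\pi_z}(s)=\psi(s,z)^\top z_r$, and $\pi_{z_r}$ is optimal for $r$.*

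The last statement is due to Touati & Ollivier (2021). Write $\Delta(s,z):=V^\star(s)-V^{\pi_z}(s)\in[0,H]$ and $\Delta_k:=\Delta(s_{t_k},z_k)$. By the performance difference identity, $\Delta_k$ is the expected regret of segment $k$, given the history at its start.

#### A.2.2 The centroid bonus acts as an inverse count

**Lemma 2.** *(i) If $x\in\operatorname{int}\mathcal K$ and $g\in\mathcal K$, then $f_g\le(g^\top b(x))\,f_x$.*

*(ii) In Algorithm 1, for every $L$,*
$$\sum_{k=1}^L\min\{1,\psi_k^\top b_k\}\le5d\log(1+dHL).$$

#### A.2.3 Filling a quota

**Lemma 3.** *Fix an integrable quota $\Lambda$ and a bounded function $h$ before the data are collected. Then*
$$\xi_t(h):=\sum_{i<t}\alpha_i^\Lambda(s_i')\,y_i\,h(s_i')-\int rh\min\{C_t,\Lambda\}\,dp$$
*is a martingale. Its increments are bounded by $2\|h\|_\infty$, and its predictable variation is at most $\int h^2\Lambda\,dp$.*

**Lemma 4.** *Let $\kappa\ge8dH\iota$ and $D_k:=\{s:N_k(s)\ge\kappa,\ C_{t_k}(s)<N_k(s)/4\}$. Then $\mathbb E\,p(D_k)\le e^{-\iota}$ for each $k$.*

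#### A.2.4 Confidence of the reward embedding

**Lemma 5.** *In the setting of Theorem 2(a), suppose $T\ge dH$ and $\epsilon\le1$. For every $k\le T$,*
$$\mathbb E\,\mathcal E_k(z_r)\le3|\mathcal A|T^2e^{-\iota}.$$

**Lemma 6.** *In the setting of Theorem 2(b), let $\bar w_j$ be the value of $\kappa_j/(\kappa_j+N)$ at the end of epoch $j$. There is a random $Z_j\ge0$ with $\mathbb EZ_j\le24dH\iota/\kappa_j+5dHe^{-\iota}$ such that, for all $s,z$,*
$$|\psi(s,z)^\top(\hat z_j-z_r)|\le3\,\psi(s,z)^\top z[\bar w_j]+Z_j.\tag{5}$$

#### A.2.5 Cumulative regret on a single trajectory

*Proof of Theorem 2(a).* Let $L\le T$ be the number of segments that start by step $T$. Whether $k\le L$ is known at the start of segment $k$, and per-step regrets are nonnegative. Hence
$$R_T\le\mathbb E\sum_{k\le L}\Delta_k,\qquad H\,\mathbb EL\le T+H.$$
In particular $R_T\le T+H$, which proves the claim if $T<dH$ or $\epsilon>1$. Assume from now on that $T\ge dH$ and $\epsilon\le1$.

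Let $v_k(s)$ be the sum of the integrands of $\mathcal E_k(\hat z_k)$ and $\mathcal E_k(z_r)$. Since $\hat z_k$ is a minimizer, $\int v_k\,dp\le2\mathcal E_k(z_r)$. For $G=G(s,a)$, the triangle inequality gives $|G^\top(\hat z_k-z_r)|\le2G^\top u_k+v_k(s)$. Therefore
$$-v_k(s)\le G(s,a)^\top(z_k-z_r)\le4G(s,a)^\top u_k+v_k(s).\tag{6}$$

By Lemma 1,
$$\Delta_k\le\psi(s_{t_k},z_r)^\top(z_r-z_k)+\psi_k^\top(z_k-z_r).$$
Expand both vectors $\psi$ as discounted sums of $G$ and apply (6). In these sums, every state after the first has law at most $d\,p$. Together with $\Delta_k\le H$, this gives
$$\Delta_k\le\min\{H,4\psi_k^\top u_k\}+\zeta_k,\qquad\zeta_k:=2v_k(s_{t_k})+2dH\int v_k\,dp.$$

For $k\ge2$, the function $v_k$ is determined by the history up to $(s_{t_k-1},a_{t_k-1})$ and the refresh coins up to that step. Given these, $s_{t_k}$ has law at most $d\,p$. Thus $\mathbb E\zeta_k\le8dH\,\mathbb E\mathcal E_k(z_r)$, and Lemma 5 yields
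$$\sum_{k=2}^T\mathbb E\zeta_k\le24|\mathcal A|T^4e^{-\iota}=1.$$

Next,
$$\psi_k^\top u_k=\epsilon H+\lambda\psi_k^\top b_k+\int f_{\psi_k}\mathbb 1\{N_k<\kappa\}\,dp.$$
By (2), $N_{k+1}-N_k=f_{\psi_k}\le dH$. So the last term sums over $k$ to at most $\kappa+dH\le9dH\iota$. Lemma 2(ii) and $dHL\le T^2$ now give
$$\sum_{k\le L}\min\{H,4\psi_k^\top u_k\}\le4\epsilon HL+5d\ell(H+4\lambda)+36dH\iota.$$

Finally, use $\Delta_1\le H$, $\ell\le\iota$ and $\iota\ge3$:
$$R_T\le H+1+4\epsilon(T+H)+\frac{400d\ell\iota}{\epsilon}+41dH\iota\le404\sqrt{dT\ell\iota}+43dH\iota.\qquad\square$$

#### A.2.6 Cumulative regret with resets

*Proof of Theorem 2(b).* For $w:\mathcal S\to[0,1]$, define
$$W(s;w):=\max_z\Big\{3\psi(s,z)^\top z[w]-\tfrac12\Delta(s,z)\Big\}.$$
By Lemma 1, the maximum is attained at $z[r+6w]$. The function $W$ is nondecreasing in $w$ and takes values in $[0,3H]$. Let $\omega_j:=\mathbb E\int W(s;\bar w_j)\,d_0(ds)$. Set $\bar w_0=0$ and $Z_0=H$, so that (5) holds for $j=0$ and $\omega_0=0$.

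Fix an episode $k$ of epoch $j$, and let $s=s_{t_k}$. For every $z$, Lemma 1 gives $\psi(s,z)^\top z_k\le\psi_k^\top z_k$. Substitute $z_k=\hat z_{j-1}+12z[w_k]$ and apply (5) on both sides:
$$\Delta_k-\Delta(s,z)+12\psi(s,z)^\top z[w_k]\le3\big(\psi(s,z)+\psi_k\big)^\top z[\bar w_{j-1}]+2Z_{j-1}+12\psi_k^\top z[w_k].$$
The first term on the right is at most $2W(s;\bar w_{j-1})+\frac12\Delta(s,z)+\frac12\Delta_k$. Rearrange, use $\frac32\Delta(s,z)\le2\Delta(s,z)$, and maximize over $z$:
$$\tfrac12\Delta_k+4W(s;w_k)\le2W(s;\bar w_{j-1})+2Z_{j-1}+12\psi_k^\top z[w_k].$$

The state $s\sim d_0$ is independent of $w_k$ and $\bar w_{j-1}$, and $w_k\ge\bar w_j$. Taking expectations gives
$$\tfrac12\mathbb E\Delta_k+4\omega_j\le2\omega_{j-1}+2\mathbb EZ_{j-1}+12\,\mathbb E\,\psi_k^\top z[w_k].\tag{7}$$

We have $f_{\psi_k}\le dH\le\kappa_j$, and $x\le2\log(1+x)$ on $[0,1]$. With $N$ the final count of the epoch, telescoping and Jensen's inequality give
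$$\sum_{k\text{ in epoch }j}\psi_k^\top z[w_k]\le2\kappa_j\int\log(1+N/\kappa_j)\,dp\le2\kappa_j\log(1+n_j).$$

Let $J$ be the epoch containing episode $n$, so $n_J\le n$ and $J\le2\iota$. Completing this epoch can only increase the regret. Sum (7) over all episodes of epochs $1,\dots,J$. Since $4n_j=2n_{j+1}$, the terms $\omega_j$ telescope, leaving
$$R_n^{\rm ep}\le4\sum_{j\le J}n_j\mathbb EZ_{j-1}+48\iota\sum_{j\le J}\kappa_j.$$
Note that $\sum_{j\le J}\sqrt{n_j}\le3.5\sqrt n$. By Lemma 6, the first term is at most $4H+672\iota\sqrt{dnH}+5dH$. The second is at most $168\iota\sqrt{dnH}+768dH\iota^3$. Adding them proves the claim. $\square$

### A.3 Proofs of Technical Lemmas

#### A.3.1 Proof of Lemma 1

By (A3), $x\mapsto\int|x^\top B|\,d\rho$ is a norm, so $F$ is bounded. The Bellman equation for $M^{\pi_0}$ shows that $P(\cdot\mid s,a)=G(s,a)^\top B\,\rho$, where
$$G(s,a):=F(s,a,0)-\gamma\int\psi(s',0)\,P(ds'\mid s,a).$$
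Substituting this form of $P$ into the integral gives $F(s,a,0)=(I+\gamma\Gamma)G(s,a)$.

Average this identity over $a\sim\pi_0(\cdot\mid s)$, multiply by $B(s)^\top$, and integrate over $\rho$. We obtain $\Gamma=(I+\gamma\Gamma)\Gamma_0$ for some matrix $\Gamma_0$. Hence $(I+\gamma\Gamma)(I-\gamma\Gamma_0)=I$.

We have $M^{\pi_z}(s,a,\cdot)=\mathbb E^{\pi_z}\sum_t\gamma^tP(\cdot\mid s_t,a_t)$, and $x\mapsto x^\top B$ is injective. So $F(s,a,z)=\mathbb E^{\pi_z}\sum_t\gamma^tG(s_t,a_t)$. Thus $F(\cdot,\cdot,z)^\top z$ is the Q-function of $\pi_z$ for the bounded reward $G^\top z$. A policy that is greedy for its own Q-function is optimal. The remaining claims follow because $G(s,a)^\top z_r=\int r\,dP(\cdot\mid s,a)$. $\square$

#### A.3.2 Proof of Lemma 2

(i) The point $B(s)/(x^\top B(s))$ lies in the slice in (4). By Lemma 8, $b(x)-B(s)/(x^\top B(s))\in\mathcal K^*$. Taking the inner product with $g\in\mathcal K$ proves the claim.

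(ii) Let $\Phi(x):=\int_{\mathcal K^*}e^{-x^\top z}\,dz$. Let $Y$ have the log-concave density $e^{-x_k^\top z}/\Phi(x_k)$ on $\mathcal K^*$. In polar coordinates, $Y$ is the product of a $\mathrm{Gamma}(d,1)$ variable and an independent uniform point of the slice in (4). Hence $\mathbb EY=b_k$.

The variable $X:=\psi_k^\top Y$ is nonnegative and log-concave, with mean $\mu:=\psi_k^\top b_k$. By Lemma 9,
$$\frac{\Phi(x_{k+1})}{\Phi(x_k)}=\mathbb Ee^{-X}\le1-\frac{1-e^{-\mu}}{e}\le\exp\Big(-\frac{\min\{1,\mu\}}5\Big).$$

Lemma 8, applied to $\mathcal K$ and $z[1]$, gives $dH\bar x-\psi_k\in\mathcal K$. Therefore $(1+dHL)\bar x-x_{L+1}\in\mathcal K$, and
$$\Phi(x_{L+1})\ge\Phi\big((1+dHL)\bar x\big)=(1+dHL)^{-d}\,\Phi(x_1).$$
Take logarithms and compare the two displays. $\square$

#### A.3.3 Proof of Lemma 3

By (3), $\alpha_i^\Lambda f_i=\min\{C_{i+1},\Lambda\}-\min\{C_i,\Lambda\}$. The function $\alpha_i^\Lambda$ is determined before $s'_i\sim f_i\,p$ is drawn. So the $i$-th summand has conditional mean $\int rh\,\alpha_i^\Lambda f_i\,dp$. Its conditional second moment is at most $\int h^2\alpha_i^\Lambda f_i\,dp$, and its absolute value is at most $\|h\|_\infty$. Both integrals telescope over $i$. $\square$

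#### A.3.4 Proof of Lemma 4

Fix $s$, and let $X:=\sum_{t\text{ in segment }i}f_t(s)$. Condition on the history at the start of segment $i$. By Lemma 1, $\mathbb EX=f_{\psi_i}(s)$.

We have $0\le f_t(s)\le d$. From any step, the remaining length of the segment, including that step, has conditional mean $H$. Thus
$$\mathbb EX^2\le2\,\mathbb E\sum_tf_t(s)\sum_{t'\ge t}f_{t'}(s)\le2dH\,\mathbb EX.$$
With $\eta=1/(2dH)$,
$$\mathbb Ee^{-\eta X}\le1-\eta\mathbb EX+\tfrac12\eta^2\mathbb EX^2\le e^{-\eta f_{\psi_i}(s)/2}.$$

It follows that $\exp\big(\eta(N_k(s)/2-C_{t_k}(s))\big)$ is a supermartingale in $k$ with initial value 1. If $s\in D_k$, it exceeds $e^{\eta\kappa/4}\ge e^\iota$. Apply Markov's inequality and integrate over $s\sim p$. $\square$

#### A.3.5 Proof of Lemma 5

Fix $(s,a)$, and write $G=G(s,a)$ and $f=f_G$. Lemma 2(i) gives
$$m_k(s,a)\,f\le\tfrac14(N_k+f_{\bar x}).\tag{8}$$
Integrating (8) shows that $m_k(s,a)\le T^2$.

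For each fixed integer $1\le m\le T^2$, apply Lemmas 3 and 10 with $\Lambda=mf$ and $h=1$. With probability at least $1-2T^2e^{-\iota}$, for all such $m$ and all $t$,
$$|\xi_t(1)|\le\sqrt{2m\iota}+\tfrac43\iota.$$
Work on this event, and take $m=m_k(s,a)$.

Suppose $m\ge1$. Outside $\{N_k<\kappa\}\cup D_k$ we have $C_{t_k}\ge N_k/4$. So (8) implies
$$\int(mf-C_{t_k})_+\,dp\le\tfrac14+m\int f\,\mathbb 1\{N_k<\kappa\}\,dp+m\,d\,p(D_k).$$
Omitting the latest label changes the sum in Step 2 by at most 1. Clipping at 1 cannot increase the error, because $G^\top z_r\in[0,1]$. Since $\frac43\iota+\frac54\le2\iota$,
$$|\hat r_k(s,a)-G^\top z_r|\le\sqrt{\frac{2\iota}m}+\frac{2\iota}m+\int f\,\mathbb 1\{N_k<\kappa\}\,dp+d\,p(D_k).$$

The first two terms sum to at most $\epsilon+5\iota/(2\epsilon m)$. Since $1/m\le8G^\top b_k$, this is at most $\epsilon+\lambda G^\top b_k$. The error is therefore at most $G^\top u_k+d\,p(D_k)$.

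If $m=0$, then $G^\top u_k\ge\lambda/4\ge1$, and the same bound holds. Off the event, the error is at most 1.

By Lemma 4, the $(s,a)$ term of $\mathcal E_k(z_r)$ thus has expectation at most $(2T^2+d)e^{-\iota}\le3T^2e^{-\iota}$. Sum over $a$ and integrate over $s$. $\square$

#### A.3.6 Proof of Lemma 6

Condition on all earlier epochs and on the initial states of all episodes in epoch $j$. This determines the embeddings used in the epoch, the final count $N$, and the quota $\Lambda$. It does not change the conditional laws of the transitions, labels, or termination coins. Hence Lemmas 3 and 4 apply within the epoch.

Write $\kappa=\kappa_j$, $w=\bar w_j$ and $\theta:=24d\iota/\kappa\le3$. Let $C$ be the final realized count, and let $D:=\{N\ge\kappa,\ C<N/4\}$.

*Bias.* For $f\in\mathcal L:=\{f_x:x\in\mathbb R^d\}$, let $\Xi(f)$ be the final value of the martingale of Lemma 3 with $h=f/\Lambda$ on $\{N\ge\kappa\}$ and $h=0$ elsewhere. The map $\Xi$ is linear.

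Let $x=\psi(s,z)$, so that $0\le f_x\le dH$ and $\int f_x\,dp=H$. The quota is filled on $\{N\ge\kappa\}\setminus D$, and $\mathbb 1\{N<\kappa\}\le2w$. Therefore
$$|x^\top(\hat z_j-z_r)|\le|\Xi(f_x)|+2\int f_xw\,dp+dH\,p(D).\tag{9}$$

*Pointwise representation of the noise.* Let $\varphi_1,\dots,\varphi_d$ be an orthonormal basis of $\mathcal L$ in $L_2((w+\theta)p)$. For $\sigma\in\mathcal S$, put $\chi_\sigma:=\sum_i\varphi_i(\sigma)\varphi_i$. Then, for every $f\in\mathcal L$,
$$\Xi(f)=\int f(\sigma)\,\Xi(\chi_\sigma)\,(w(\sigma)+\theta)\,p(d\sigma).\tag{10}$$
Also $\int\chi_\sigma^2(w+\theta)\,dp=\chi_\sigma(\sigma)$. By (2), $\|\chi_\sigma\|_\infty^2\le(d/\theta)\chi_\sigma(\sigma)$. Hence $\chi_\sigma(\sigma)\le\|\chi_\sigma\|_\infty\le d/\theta$.

*Concentration.* On $\{N\ge\kappa\}$, we have $1/\Lambda\le4/\kappa$ and $1/\Lambda\le8w/\kappa$. So for the martingale defining $\Xi(\chi_\sigma)$, both the increments and the predictable variation are bounded by $8d/(\kappa\theta)=1/(3\iota)$.

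Lemma 10 gives $\mathbb P(|\Xi(\chi_\sigma)|\ge u)\le2e^{-\iota u}$ for $u\ge1$. Since $\iota\ge2$, the variable
$$U:=\int\big(|\Xi(\chi_\sigma)|-1\big)_+\,p(d\sigma)$$
satisfies $\mathbb EU\le e^{-\iota}$. By (10) and $w+\theta\le4$, simultaneously for all $s,z$,
$$|\Xi(f_x)|\le\int f_xw\,dp+H\theta+4dHU.$$
Combine this with (9), and set $Z_j:=H\theta+4dHU+dH\,p(D)$. Lemma 4 gives the stated bound on $\mathbb EZ_j$. $\square$

### A.4 Auxiliary Lemmas

**Lemma 7 (Lewis, 1978).** *If the coordinates of $B$ are linearly independent in $L_1(\rho)$, there is an invertible matrix $A$ such that*
$$\int_{\{B\ne0\}}\frac{(AB)(AB)^\top}{\|AB\|_2}\,d\rho=I.$$

We take $\varpi:=\|AB\|_2/d$. Taking traces shows that $p=\varpi\rho$ is a probability measure. The coordinates of $\sqrt d\,AB/\|AB\|_2$ form an orthonormal basis of $\{f_x\}$ in $L_2(p)$, and their squares sum to $d$. Cauchy–Schwarz gives the first inequality in (2). The second follows from $\int f^2\,dp\le\|f\|_\infty\int|f|\,dp$.

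**Lemma 8 (Minkowski–Radon; see Bonnesen & Fenchel, 1934).** *If a convex body of dimension $d-1\ge1$ has centroid $c$ and contains $w$, then it contains $c-(w-c)/(d-1)$. Consequently, let $\mathcal C\subset\mathbb R^d$ be a proper cone and $v\in\operatorname{int}\mathcal C^*$. If $c$ is the centroid of the slice $\{w\in\mathcal C:v^\top w=1\}$, then $d\,c-w\in\mathcal C$ for every $w$ in the slice.*

**Lemma 9 (Grünbaum's inequality; see Lovász & Vempala, 2007).** *A real random variable $X$ with a log-concave density satisfies $\mathbb P(X\ge\mathbb EX)\ge1/e$.*

**Lemma 10 (Freedman, 1975).** *Let $(\xi_t)$ be a martingale starting at zero, with increments bounded by $c$ and predictable variation at most $v$. For $u>0$,*
$$\mathbb P\Big(\sup_t|\xi_t|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2v+2cu/3}\Big).$$
*The right side is at most $2e^{-\iota}$ when $u=\sqrt{2v\iota}+2c\iota/3$.*

## B Lower Bounds

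### B.1 Proof of Theorem 2(c)

Every finite MDP with $d$ states has an exact FB model of dimension $d$. Take $\rho$ uniform, and let $B(s)$ be $d$ times the $s$-th basis vector. Let $\pi_z$ be optimal for the reward vector $z$, and let $F$ be its successor measure. It suffices to give one family of such MDPs for each term of the bound.

*The term $\sqrt{dT}$.* From every state, let action $a\in\{1,\dots,d\}$ move to state $a$. Use Bernoulli labels. The per-step regret is $\max_sr(s)-r(a_t)$, so this is a $d$-armed bandit.

By the construction in Auer et al. (2002, Theorem 5.1), for each $T'$ there is a prior on $r$ under which every algorithm has expected regret $\Omega(\min\{\sqrt{dT'},T'\})$ in $T'$ steps. For a single trajectory, take $T'=T$.

With resets, take $T'=\lceil T/2\rceil$ and condition on the termination coins. By the Paley–Zygmund inequality, $n$ episodes contain at least $T'$ steps with probability at least $1/8$.

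*The term $dH$.* Use a hub, which is the initial state, and $d-1$ rooms. At the hub, action $a$ enters room $a$. In a room, every action stays with probability $\gamma$ and otherwise returns to the hub. One uniformly random room has reward 1. All other states have reward 0, and labels are noiseless.

Return times do not depend on the room. So a wrong decision at the hub has regret $1/(1-\gamma^2)\ge H/2$.

Let $q=\lceil d/4\rceil$. With resets, $n\ge d$, so there are at least $q$ hub decisions. Without resets, each excursion has mean length at most $2H$. By Markov's inequality, $q$ decisions then occur by step $T$ with probability at least $1/2$.

Given the timing, the first $q$ decisions are all wrong with probability at least $1-q/(d-1)\ge1/2$. The expected regret is therefore at least $dH/32$. $\square$

### B.2 Proof of Proposition 1

Let $\rho$ be uniform on $\{1,2,3\}$, with $B(1)=(1,0)$, $B(2)=(2,0)$ and $B(3)=(0,1)$. From every state, the two actions have transition laws
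$$P_1=\big(\tfrac29,\tfrac49,\tfrac13\big),\qquad P_2=\big(\tfrac19,\tfrac29,\tfrac23\big).$$
These equal $G_a^\top B\,\rho$ for $G_1=(2/3,1)$ and $G_2=(1/3,2)$. Let $\pi_z$ always choose an action $a(z)$ maximizing $G_a^\top z$, and let $F(s,a,z)=G_a+\gamma HG_{a(z)}$. This is an exact FB model.

Take $r=(1,0,1/4)$. The two actions have mean rewards $11/36$ and $10/36$, so action 2 has per-step regret $1/36$.

Under any agent, the martingale strong law shows that every state has positive lower visit frequency. It also shows that the ratio of visits to states 1 and 2 tends to $1/2$. Hence, almost surely, the smallest eigenvalue of $V_t$ grows linearly, and the fitted reward $\phi^\top\hat z_t^{\rm LS}$ converges to $(1/9,2/9,1/4)$. By hypothesis, $\phi^\top z_t$ has the same limit in probability.

Finally, $G_a^\top z=\mathbb E_{P_a}[\phi^\top z]$. The limiting predicted rewards of actions 1 and 2 satisfy
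$$\frac{10}{81}+\frac1{12}<\frac5{81}+\frac16.$$
The agent therefore chooses action 2 with probability tending to one, and $R_T/T\to1/36$. $\square$
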